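# Sharp Thresholds for Quantum Learning with a Fragment of the Purification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A purification of a mixed state lets single-copy measurements estimate nonlinear properties that otherwise cost exponentially many samples. The known protocols use the entire purifying system, whereas a real environment is scrambled and mostly lost. We determine how much of it is needed. Suppose that an $n$-qubit state is purified by $b$ qubits, that these are scrambled by one unknown random unitary, and that the learner keeps $f$ of them. We prove that the $t$-th moment has a threshold at $f=\frac{t-2}{2t-2}\,b$, sharp up to an additive constant. Above it, $2^{\mathcal O(b)}$ single-copy measurements suffice for every $n$. Below it, $\Omega(2^{n/2})$ are necessary, even at constant rank. Thus the purity needs only a constant number of environment qubits, the third moment needs a quarter of them, and the fourth needs a third. The same thresholds govern virtual cooling, while principal component analysis and quantum Fisher information have critical fraction one half. Finally, two-copy measurements collapse the hierarchy: with them, a constant number of environment qubits suffices for all these tasks.

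## I. Introduction

Nonlinear properties of an $n$-qubit state $\rho$ are expensive to learn one copy at a time. The purity requires $\Theta(2^{n/2})$ single-copy measurements [2], and $\mathrm{Tr}(\rho^t)$ remains exponentially hard even when $t-1$ copies can be measured jointly [3].

Liu, Gong, Du and Cai [1] found another way around this cost. Suppose the learner holds a purification $\Psi_{AB}$ of $\rho$, where $B$ has constantly many qubits. Then a constant number of single-copy measurements suffices for moments, virtual cooling, principal component analysis and quantum Fisher information. With unrestricted joint measurements, by contrast, a purification gives no advantage [4, 5].

The protocols of Ref. [1] begin with tomography of all of $B$. When $B$ is a physical environment, its correlations with the system are spread over many degrees of freedom, and only some can be collected. This leads to our question:

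> *How much of the purification is needed for an exponential learning advantage?*

We use the standard model of a scrambled environment [8]. The system $B$ has $b$ qubits and undergoes an unknown Haar-random unitary, the same one in every run. The learner receives $A$ and a fragment $F$ of $f$ qubits of $B$.

One would expect that half of $B$ is needed, since a smaller fragment is almost uncorrelated with a low-rank system. The answer is instead a sequence of thresholds,
$$
\alpha_t=\frac{t-2}{2t-2},\qquad \alpha_2=0,\quad \alpha_3=\tfrac14,\quad \alpha_4=\tfrac13,\quad \alpha_5=\tfrac38,\quad\dots\tag{1}
$$

**Theorem 1 (Informal).** *If $f\ge\alpha_tb+\mathcal O(1)$, then $2^{\mathcal O(b)}$ single-copy measurements estimate $\mathrm{Tr}(\rho O_1\rho O_2\cdots\rho O_t)$ to constant error. This holds for all bounded observables and all states, independently of $n$.*

**Theorem 2 (Informal).** *If $f\le\alpha_tb-\mathcal O(1)$, then estimating $\mathrm{Tr}(\rho^t)$ or $\mathrm{Tr}(O\rho^t)$ to a small constant error takes $\Omega(2^{n/2})$ adaptive single-copy measurements, even at constant rank. For principal component analysis and quantum Fisher information, no fixed fraction below $1/2$ works for all constant values of the task parameters.*

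Near a threshold, a constant number of additional environment qubits therefore changes the sample complexity from $2^{\Omega(n)}$ to $\mathrm{poly}(n)$ when $b=\Theta(\log n)$. It changes it to $\mathcal O(1)$ when $b$ is a large constant. For $t=2$, the advantage survives the loss of all but constantly many qubits of $B$.

Our last result concerns two resources that each fail at the third moment when used alone.

**Theorem 3 (Informal).** *With two-copy measurements, a fragment of $\mathcal O(1)$ qubits suffices for all the tasks above, with sample complexity $\mathcal O(4^b)$.*

To our knowledge, learning from a fragment of a purification has not been studied before. Random dimension reduction [6] and random projections [7] also extract spectral information from small registers, but there the learner applies the random map to $A$ and uses joint measurements.

Several of our tools have earlier sources. The estimators adapt the cycle statistic of Li, Nguyen and Woodruff [9] and Kong and Valiant [10]. The corresponding classical lower bound plants a large eigenvalue, which is impossible here because the lost qubits repeat every eigenvalue $2^{b-f}$ times. We need instead a comparison of Wishart matrices with matching moments.

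At third order, such comparisons are known [11, 12], and we borrow the idea of exchanging one summand at a time from Brennan, Bresler and Huang [12]. The higher exponents appear in the approximations of a single isotropic Wishart density by Chételat and Wells [13], and moment matching has also been used for matrix sketching [14]. Lemma 5 below treats all orders, and tuples of correlated Wishart matrices with noncommuting weights. Adaptivity is handled by a one-sided likelihood bound, following Refs. [2, 3].

Section II gives the single-copy protocols, and Sec. III gives the matching hardness results. Section IV treats two-copy measurements. Sections V and VI discuss the model and open problems. All proofs are in the appendices.

## II. Sample Complexity above the Threshold

Write $B=FL$, where $L$ is the lost part, and set
$$
p=2^f,\qquad m=2^{b-f},\qquad D=pm .
$$
Logarithms are in base two. Constants may depend on $t$ and on other parameters declared fixed, but never on $n$, $b$ or $f$.

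**Definition 1 (Learning with a fragment).** Let $\rho$ be an $n$-qubit state of rank at most $D$, and let $|\Psi_0\rangle_{AB}$ be any purification. One Haar-random unitary on $B$ is drawn and applied, giving $|\Psi\rangle$. The learner receives copies of $\rho_{AF}=\mathrm{Tr}_L|\Psi\rangle\langle\Psi|$. A $k$-copy protocol measures at most $k$ copies at a time, adaptively, and keeps only classical information between measurements.

Probabilities and expectations are over both the unitary and the outcomes. Unless stated otherwise, a protocol must succeed with probability $2/3$ for every admissible $\rho$.

For computational basis labels $a,c$ of $F$, let $\rho_{ac}=\langle a|\rho_{AF}|c\rangle$, which is an operator on $A$. Our protocols use the small off-diagonal blocks $\rho_{ac}$. Since the unitary is the same in every run, these can be measured repeatedly.

### A. Moments and Quantum Virtual Cooling

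For observables with $\|O_j\|_\infty\le1$, define the correlator
$$
w=\mathrm{Tr}(\rho O_1\rho O_2\cdots\rho O_t).\tag{2}
$$
Both $\mathrm{Tr}(\rho^t)$ and the virtual cooling quantity $\mathrm{Tr}(O\rho^t)$ have this form.

**Observation 1.** *For distinct labels $a_1,\dots,a_t$, with $a_{t+1}=a_1$,*
$$
\mathbb E\prod_{j=1}^t\mathrm{Tr}\big(O_j\,\rho_{a_{j+1}a_j}\big)=\frac{m}{D^t}\big(w+\mathcal O(1/D)\big).
$$

Each factor is linear in $\rho_{AF}$. The learner cannot average over the unitary, but it can average over cycles of labels. The threshold is the fragment size at which there are enough cycles for this average to concentrate.

Let $S_t(\rho)=\frac1{1-t}\log\mathrm{Tr}(\rho^t)$ be the Rényi entropy.

**Theorem 4.** *For each integer $t\ge2$ there is a constant $C$ with the following property. Let $0<\epsilon<1$ and $S\ge0$ satisfy*
$$
f\ge\alpha_t(b+S)+2\log\tfrac1\epsilon+C,\qquad b\ge S+2\log\tfrac1\epsilon+C .
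$$
*Then a nonadaptive single-copy protocol using $\mathcal O(2^{b+S+3f})$ copies estimates $w$ with root-mean-square error at most $\epsilon\,2^{-(t-1)\min\{S,\,S_t(\rho)\}}$, for every $\rho$.*

Taking $S=0$ gives additive error $\epsilon$ with no assumption on the state. If $\rho$ has rank at most $r$, taking $S=\log r$ gives $\mathrm{Tr}(\rho^t)$ to relative error $\epsilon$, and hence gives the Rényi entropy. The proof is in Appendix B.1.

### B. Principal Component Analysis and Quantum Fisher Information

Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $\rho$, with eigenvectors $|\psi^j\rangle$. Principal component analysis asks for $\langle\psi^0|O|\psi^0\rangle$. The quantum Fisher information is
$$
F_O(\rho)=2\sum_{\lambda_i+\lambda_j>0}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\,|\langle\psi^i|O|\psi^j\rangle|^2 .
$$
Both can be approximated using finitely many correlators.

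**Theorem 5.** *Fix $\epsilon,\gamma>0$ and $r$. There are $\alpha<1/2$ and $C$ such that, for $f\ge\alpha b+C$ and $\|O\|_\infty\le1$, single-copy protocols using $2^{\mathcal O(b)}$ copies estimate the following to error $\epsilon$:*

1. *$\langle\psi^0|O|\psi^0\rangle$, for every state with $\lambda_0-\lambda_1\ge\gamma$;*
2. *$F_O(\rho)$, for every state of rank at most $r$.*

The proof is in Appendix B.2.

## III. Exponential Overhead below the Threshold

We derive the hardness results from a family of discrimination problems whose thresholds we determine completely.

Fix a power of two $q$, and let $P_i=|i\rangle\langle i|\otimes\mathbb I$ be the $q$ basis projectors on the first $\log q$ qubits. A *template* is a density matrix $K$ on $\mathbb C^q\otimes\mathbb C^s$. Its *words of length $j$* are the numbers $\mathrm{Tr}(KP_{i_1}\cdots KP_{i_j})$. We also regard $K$ as a matrix on $\mathbb C^q\otimes\mathbb C^{s+1}$ by padding with zeros.

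For an integer $R\ge1$ and $\eta>0$, let $\mathcal S(K,R,\eta)$ be the set of $n$-qubit states $W\tau W^\dagger$ such that

- $\tau$ is a state on $\mathbb C^q\otimes\mathbb C^{s+1}\otimes\mathbb C^R$ with $\|R\tau-K\otimes\mathbb I_R\|_\infty\le\eta$;
- $W$ is an isometry into $A$ with $WP_i=P_iW$ for all $i$.

These states have rank at most $q(s+1)R$. For $R=1$, they are the states close to $K$, embedded in $A$ in an unknown way.

**Theorem 6.** *Fix templates $K,K'$, and suppose that the shortest word on which they differ has length $t\ge2$. For every sufficiently small $\eta>0$ there is a constant $C$ with the following property. Let $\log R\le\min\{b,n\}-C$, and consider deciding whether $\rho\in\mathcal S(K,R,\eta)$ or $\rho\in\mathcal S(K',R,\eta)$ by single-copy measurements.*

1. *If $f\ge\alpha_t(b+\log R)+C$, then $2^{\mathcal O(b)}$ copies suffice.*
2. *If $f\le\alpha_t(b+\log R)-C$, then $\Omega(2^{n/2})$ copies are necessary.*

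The proof of part 2, in Appendix C, has two steps. First, when the embedding is random, $o(2^{n/2})$ measurements reveal essentially nothing beyond the $q$ matrices $\mathrm{Tr}_A[(P_i\otimes\mathbb I)\rho_{AF}]$. Second, the joint law of these matrices is almost the same for $K$ and $K'$. Below the threshold, even their exact values would not help.

### A. Hardness of Moments and Quantum Virtual Cooling

Let $Z_1$ be the Pauli $Z$ operator on the first qubit.

**Theorem 7.** *For each $t\ge3$ there are $\epsilon>0$ and $C$ such that, for $b,n\ge C$, each of the following tasks requires $\Omega(2^{n/2})$ single-copy measurements.*

1. *Estimating $\mathrm{Tr}(\rho^t)$ or $\mathrm{Tr}(Z_1\rho^t)$ to error $\epsilon$ on states of rank at most $2t+2$, when $f\le\alpha_tb-C$.*
2. *Estimating $S_t(\rho)$ to error $\epsilon$ on states of rank at most $r$, when $f\le\alpha_t(b+\log r)-C$ and $2t+2\le r\le2^{\min\{b,n\}-C}$.*

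Both thresholds match Theorem 4 up to a constant number of qubits.

### B. Hardness of Principal Component Analysis and Quantum Fisher Information

**Theorem 8.** *For each $\alpha<1/2$ there are $\epsilon,\gamma>0$, $r$ and $C$ with the following property. If $b,n\ge C$ and $f\le\alpha b$, then both tasks of Theorem 5, with $O=Z_1$, require $\Omega(2^{n/2})$ single-copy measurements on states of rank at most $r$.*

Together, Theorems 5 and 8 identify $1/2$ as the critical fraction for these tasks. Each fixed choice of accuracy, gap and rank needs less than half, and the supremum over such choices is exactly half.

## IV. Two-Copy Measurements Collapse the Hierarchy

A swap between the $A$ registers of two copies gives access to inner products of the blocks $\rho_{ac}$. For a pair $e=(a,c)$ of distinct labels, write $\rho_e=\rho_{ac}$, and define
$$
\Gamma^O_{ee'}=\frac{D^2}{m}\,\mathrm{Tr}\big(\rho_e^\dagger\,O\,\rho_{e'}\big).\tag{3}
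$$

**Observation 2.** *For pairwise disjoint pairs $e_1,\dots,e_t$, with $e_{t+1}=e_1$,*
$$
\mathbb E\prod_{j=1}^t\Gamma^{O_j}_{e_je_{j+1}}=w\,\mathrm{Tr}(\rho^t)+\mathcal O(1/D).
$$

This product has bounded variance however many qubits are lost, so a constant number of cycles is enough.

**Theorem 9.** *Fix $t\ge2$ and $\epsilon,\delta>0$. There is a constant $f_0$ such that, for all $b\ge f\ge f_0$ and every $\rho$, a nonadaptive two-copy protocol using $\mathcal O(4^b)$ copies estimates $w$ to error $\epsilon$ with probability at least $1-\delta$. The same holds for both tasks of Theorem 5, with constants depending also on $\gamma$ or $r$.*

The proof is in Appendix B.3. Two-copy measurements without a fragment need $\Omega(2^{n/2})$ samples for $\mathrm{Tr}(\rho^3)$ [3]. By Theorem 7, so do single-copy measurements with a constant-size fragment of a large environment. Together, the two resources give every fixed moment.

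## V. Discussion

### A. The Role of Scrambling

Some assumption on the purification is necessary. If the rank is at most $m$, a worst-case purification can lie entirely in $L$, and then $F$ is useless.

Our protocols use only moments of the unitary of order at most $4t$, so an exact unitary $4t$-design can replace the Haar measure. The lower bounds persist if the scrambling unitary is revealed while $\Psi_0$ stays unknown, because $\Psi_0$ can itself be chosen Haar-randomly among purifications.

As $t\to\infty$, the threshold $\alpha_t(b+\log r)$ tends to $(b+\log r)/2$. This is the size at which the fragment itself begins to purify a maximally mixed rank-$r$ system [8]. Every integer Rényi entropy of order at least two thus becomes learnable earlier.

### B. The Cost of a Large Environment

Our sample complexities are independent of $n$ but exponential in $b$. This dependence cannot be removed.

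**Proposition 1.** *Estimating the purity of a constant-rank state to error $0.1$ requires $\Omega(\min\{2^{n/2},2^{b-2f}\})$ single-copy measurements.*

The proof is in Appendix C.5. Combined with Theorem 4 and the known $\mathcal O(2^{n/2})$ protocol on $A$ alone (see Ref. [1]), this shows that the purity costs $\Theta(\min\{2^{n/2},2^b\})$ copies when $f$ is a sufficiently large constant.

## VI. Summary and Outlook

The learning advantage of a purification is lost in stages as the environment is discarded. The degree of a task determines the fraction it needs through Eq. (1), and one additional replica removes this dependence.

Three questions remain. We have not determined the optimal sample complexity above the threshold for $t\ge3$. We do not know how the thresholds change when the environment is scrambled by a shallow circuit or obeys a conservation law. Finally, one can ask how much of the Stinespring environment is needed for the channel learning tasks of Ref. [1].

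## Appendix A: Additional Lemmas

For $\pi\in\mathfrak S_k$, let $\mathrm{Tr}_\pi(B_1,\dots,B_k)$ be the product over the cycles of $\pi$ of $\mathrm{Tr}(B_jB_{\pi(j)}B_{\pi^2(j)}\cdots)$. Let $|\pi|$ be the least number of transpositions with product $\pi$. Let $\mathsf P_\sigma$ be the permutation operator satisfying $\mathrm{Tr}(\mathsf P_\sigma\bigotimes_jM_j)=\mathrm{Tr}_{\sigma^{-1}}(M)$.

**Lemma 1 (Weingarten formula [15]).** *For fixed $k\le D$ and Haar-random $U\in\mathrm U(D)$,*
$$
\mathbb E\bigotimes_{j=1}^kUB_jU^\dagger=\sum_{\pi,\sigma\in\mathfrak S_k}\mathrm{Wg}(\pi\sigma^{-1})\,\mathrm{Tr}_\pi(B)\,\mathsf P_\sigma ,
$$
*where $\mathrm{Wg}(\mathrm{id})=D^{-k}(1+\mathcal O(D^{-2}))$ and $\mathrm{Wg}(\pi)=\mathcal O(D^{-k-|\pi|})$.*

All complex Gaussians below are centered and circularly symmetric.

**Lemma 2 (Gaussian facts).**

*(a) If $\xi_1,\dots,\xi_N$ are complex-linear forms in a complex Gaussian vector, then $\mathbb E\prod_k|\xi_k|^2\ge\prod_k\mathbb E|\xi_k|^2$.*

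*(b) For $\theta,\delta>0$ there is $C$ with the following property. If $G$ is $d\times k$, with $d\ge Ck$ and independent complex Gaussian entries of variance $1/d$, then $\Pr[\|G^\dagger G-\mathbb I\|_\infty>\theta]\le\delta$.*

*(c) Let $\Pi_{\le k}$ be the projection onto polynomials of degree at most $k$ in Gaussian space. For $1<u\le2$, we have $\|\Pi_{\le k}h\|_2\le(u-1)^{-k/2}\|h\|_u$.*

*Proof.* (a) By Wick's formula, the left side is the permanent of the positive semidefinite matrix $(\mathbb E\,\xi_k\bar\xi_l)$. Marcus's inequality [16] bounds such a permanent below by the product of its diagonal entries.

(b) Apply the real version [17, Theorem 4.6.1] to the matrix $(\mathrm{Re}\,G\ \ \mathrm{Im}\,G)$.

(c) Let $T_\varrho$ multiply the Hermite component of degree $j$ by $\varrho^j$. Hypercontractivity [18] states that $\|T_\varrho h\|_2\le\|h\|_{1+\varrho^2}$. Take $\varrho^2=u-1$ and use $\|\Pi_{\le k}h\|_2\le\varrho^{-k}\|T_\varrho h\|_2$. ∎

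**Lemma 3 (Approximation by correlators).** *Let $\|O\|_\infty\le1$.*

*(a) If $\lambda_0-\lambda_1\ge\gamma$, then $\mathrm{Tr}(\rho^t)\ge\gamma^t$ and*
$$
\left|\frac{\mathrm{Tr}(O\rho^t)}{\mathrm{Tr}(\rho^t)}-\langle\psi^0|O|\psi^0\rangle\right|\le\frac{2(1-\gamma)^{t-1}}{\gamma}.
$$

*(b) For each $k$ there is a fixed linear combination of $\mathrm{Tr}(\rho O^2)$ and the numbers $\mathrm{Tr}(\rho^aO\rho^cO)$, with $a,c\ge1$ and $a+c\le k+1$, that lies within $6r/k$ of $F_O(\rho)$ on all states of rank at most $r$. In particular, $F_O$ is trace-norm continuous on these states, uniformly in the dimension.*

*Proof.* (a) We have $\lambda_0\ge\gamma$ and $\lambda_1/\lambda_0\le1-\gamma$. Hence $\sum_{j\ge1}(\lambda_j/\lambda_0)^t\le(1-\gamma)^{t-1}/\gamma$, and both claims follow.

(b) Write $O_{ij}=\langle\psi^i|O|\psi^j\rangle$. Then
$$
F_O(\rho)=4\,\mathrm{Tr}(\rho O^2)-8\sum_{\lambda_i,\lambda_j>0}\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}|O_{ij}|^2 .\tag{A1}
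$$
Replace $1/z$, at $z=\lambda_i+\lambda_j$, by the polynomial $(1-(1-z/2)^k)/z$. The result has the required form. Since $\sum_j|O_{ij}|^2\le1$, the error is at most $8\sum_i\lambda_ie^{-k\lambda_i/2}\le16r/(ek)$. ∎

**Lemma 4 (Matching spectra).** *For $t\ge2$ there are probability vectors $x,x'\in\mathbb R^t$ whose $2t$ entries are positive and distinct, and whose power sums agree up to order $t-1$ and differ at order $t$. Moreover, $\sum_i(x_i+c)^{-1}\ne\sum_i(x'_i+c)^{-1}$ for every $c>0$.*

*Proof.* Choose any $x$ with distinct positive entries, and let $g(z)=\prod_i(z-x_i)$. Let $x'$ list the roots of $g-\delta$ for a small $\delta\neq0$. These roots are positive and distinct, and none is a root of $g$. Newton's identities give the claim on power sums. The last two sums equal $-g'(-c)/g(-c)$ and $-g'(-c)/(g(-c)-\delta)$, and $g'(-c)\ne0$. ∎

## Appendix B: Proofs on the Sample Complexity

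Write $|\Psi\rangle=\sum_xVU|x\rangle\otimes|x\rangle$, where $V:\mathbb C^D\to\mathcal H_A$ satisfies $VV^\dagger=\rho$ and $U$ is Haar-random. Put $E_{ac}=|a\rangle\langle c|\otimes\mathbb I_L$ and $M_O=V^\dagger OV$. Then
$$
\rho_{ac}=VUE_{ac}U^\dagger V^\dagger,\qquad \mathrm{Tr}(M_{O_1}\cdots M_{O_k})=\mathrm{Tr}(\rho O_1\cdots\rho O_k).\tag{B1}
$$
By Hölder's inequality, the last trace has modulus at most $\mathrm{Tr}(\rho^k)$.

### 1. Proof of Theorem 4

Let $R=2^{\min\{S,S_t(\rho)\}}$, $u=R^{1-t}$ and $\ell=\lfloor p/t\rfloor$. Note that $|w|\le u$. We have
$$
\frac{(Rm)^{1-2/t}}{p}=2^{-(2-2/t)\,(f-\alpha_t(b+\log R))}.
$$
So the hypotheses give
$$
y:=\frac{(Rm)^{1-2/t}}{\ell}\le2t\,2^{-C}\epsilon^2,\qquad \frac RD\le2^{-C}\epsilon^2 .\tag{B2}
$$

Choose disjoint classes $I_1,\dots,I_t$ of $\ell$ labels each. Let $X^j_{ac}=\mathrm{Tr}(O_j\rho_{ac})=\mathrm{Tr}(M_{O_j}UE_{ac}U^\dagger)$, and define
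$$
\hat w=\frac{D^t}{m\ell^t}\sum_{a_1\in I_1,\dots,a_t\in I_t}\ \prod_{j=1}^tX^j_{a_{j+1}a_j}.\tag{B3}
$$
We first analyze $\hat w$ with exact entries and then add the measurement noise.

**A moment formula.** For $1\le k\le t$, monotonicity of the Rényi entropies gives $\mathrm{Tr}(\rho^k)\le R^{1-k}$. For $k\ge t$, we have $\mathrm{Tr}(\rho^k)\le u^{k/t}$. In both cases $\mathrm{Tr}(\rho^k)\le u^{k/t}R^{(1-k/t)_+}$.

Hence, if each of $M_1,\dots,M_k$ is one of the $M_{O_j}$, then
$$
|\mathrm{Tr}_{\sigma^{-1}}(M)|\le u^{k/t}R^{\kappa(\sigma)},\qquad \kappa(\sigma)=\sum_{\text{cycles }c\text{ of }\sigma}\big(1-|c|/t\big)_+ .
$$
Splitting a cycle or merging two cycles changes $\kappa$ by at most one, so $\kappa(\sigma)\le\kappa(\pi)+|\pi\sigma^{-1}|$. Since $R\le D$, Lemma 1 yields, for $k\le2t$,
$$
\mathbb E\prod_{j=1}^k\mathrm{Tr}(M_jUB_jU^\dagger)=D^{-k}\sum_\pi\mathrm{Tr}_\pi(B)\Big[\mathrm{Tr}_{\pi^{-1}}(M)+\mathcal O(R/D)\,u^{k/t}R^{\kappa(\pi)}\Big].\tag{B4}
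$$

**The mean.** Take $B_j=E_{a_{j+1}a_j}$. Because the labels are distinct, only $\pi(j)=j-1$ contributes, and $\mathrm{Tr}_\pi(B)=m$. Thus $\mathbb E\hat w=w+\mathcal O(uR/D)$. The same computation with $R=1$ proves Observation 1.

**The second moment.** The expansion of $|\hat w|^2$ involves the $2t$ matrices $E_{a_{j+1}a_j}$ and $E_{a'_ja'_{j+1}}$. For $\mathrm{Tr}_\pi(B)$ to be nonzero, $\pi$ must match every bra with a ket of the same label.

Class $I_j$ supplies two bras and two kets, which can be matched in two ways. One way matches $a_j$ with $a_j$ and $a_j'$ with $a_j'$. The other crosses them and forces $a_j=a_j'$. The contributing permutations are therefore indexed by the set $Z\subseteq[t]$ of crossed classes.

If $Z=\emptyset$, then $\pi$ consists of two $t$-cycles and contributes $|w|^2+\mathcal O(u^2R/D)$.

If $|Z|=z\ge1$, the crossed classes cut the circle into $z$ arcs. Each arc, traversed forward and back, is one cycle of $\pi$ and has length at least two. Hence
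$$
\sum_{a,a'}\mathrm{Tr}_\pi(B)=\ell^{2t-z}m^z,\qquad\kappa(\pi)\le z(1-2/t).
$$
Since $z-2\le z(1-2/t)$, the contribution of $Z$ is at most a constant times
$$
u^2\,m^{z-2}\,\ell^{-z}\,R^{z(1-2/t)}\le u^2y^z .\tag{B5}
$$
Combining this with the mean gives $\mathbb E|\hat w-w|^2=\mathcal O\big(u^2(y+R/D)\big)$.

**Measurement noise.** The entry $X^j_{ac}$ is the expectation of $O_j\otimes|c\rangle\langle a|$ in $\rho_{AF}$. Measure the Hermitian and anti-Hermitian parts of this operator $\lceil2^SD^2/m\rceil$ times each, using fresh copies for each of the $t\ell^2$ entries in (B3). This takes $\mathcal O(2^Sp^3D)$ copies. Given $U$, the errors are independent and centered, with variance at most $v=m/(RD^2)$.

Let $\tilde w$ be (B3) evaluated at the estimates. Then $\tilde w-\hat w=\sum_{J\ne\emptyset}T_J$, where $T_J$ has the errors in the positions $j\in J$ and exact entries elsewhere. Let $\partial J=J\cup(J+1)$. Different choices of the labels in $\partial J$ give orthogonal products of errors, so
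$$
\mathbb E|T_J|^2\le\Big(\frac{D^t}{m\ell^t}\Big)^2v^{|J|}\sum_{a,a':\ a=a'\text{ on }\partial J}\mathbb E\prod_{j\notin J}X^j_{a_{j+1}a_j}X^j_{a'_ja'_{j+1}} .
$$

Apply (B4) again. The contributing permutations are those indexed by sets $Z\supseteq\partial J$, with the two-cycle of each $j\in J$ deleted. In the bound (B5), each such two-cycle accounted for a factor $mD^{-2}u^{2/t}R^{1-2/t}=v$. The prefactor $v^{|J|}$ restores exactly these factors, so (B5) bounds these terms too.

Therefore $\mathbb E|\tilde w-w|^2=\mathcal O\big(u^2(y+R/D)\big)$. By (B2), this is at most $\epsilon^2u^2$ for large $C$. ∎

### 2. Proof of Theorem 5

By Lemma 3, each task reduces to estimating a constant number of correlators to constant accuracy, with degrees at most some constant $t$. The linear term $\mathrm{Tr}(\rho O^2)$ is measured directly. For the others, apply Theorem 4 with $S=0$, followed by Chebyshev's inequality and a union bound. Since $\alpha_j$ increases with $j$, we can take $\alpha=\alpha_t<1/2$. ∎

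### 3. Proof of Theorem 9

Discard qubits so that $f=f_0$. Choose $t\ell$ disjoint pairs of labels, where $\ell=\lfloor p/(2t)\rfloor$, and divide them into classes $I_1,\dots,I_t$ of size $\ell$. Define
$$
\hat z=\ell^{-t}\sum_{e_1\in I_1,\dots,e_t\in I_t}\ \prod_{j=1}^t\Gamma^{O_j}_{e_je_{j+1}},\qquad z=w\,\mathrm{Tr}(\rho^t).
$$
With $Y_e=UE_eU^\dagger$, Eq. (B1) gives $\Gamma^O_{ee'}=\frac{D^2}m\mathrm{Tr}(Y_e^\dagger M_OY_{e'}M_{\mathbb I})$. Its complex conjugate is $\Gamma^O_{e'e}$.

Apply Lemma 1 to a product of $k\le2t$ such factors. Every $E_e$ is traceless, so $|\mathrm{Tr}_\pi(B)|\le m^k$. The $Y$'s alternate with the $M$'s, so contraction with any $\mathsf P_\sigma$ gives a product of traces of nonempty words in the $M$'s. This product has modulus at most one. Hence
$$
\text{the expectation of any product of at most $2t$ factors $\Gamma$ is }\mathcal O(1).\tag{B6}
$$

In one summand of $\hat z$, the only contributing $\pi$ pairs each $E_{e_j}$ with its adjoint. The terms with $\sigma\ne\pi$ total $\mathcal O(1/D)$. The term $\sigma=\pi$, up to a factor $1+\mathcal O(D^{-2})$, replaces each $\frac{D^2}{m}Y_{e_j}\otimes Y_{e_j}^\dagger$ by $\sum_{x_j,y_j}|x_j\rangle\langle y_j|\otimes|y_j\rangle\langle x_j|$. It gives
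$$
\sum_{x,y}\prod_j\langle x_j|M_{O_j}|x_{j+1}\rangle\langle y_{j+1}|M_{\mathbb I}|y_j\rangle=z .
$$
This proves Observation 2.

The same computation shows that a term of $\mathbb E|\hat z|^2$ with $e_j\ne e'_j$ for all $j$ equals $|z|^2+\mathcal O(1/D)$. The remaining terms form a fraction at most $t/\ell$ and are bounded by (B6). Thus $\mathbb E|\hat z-z|^2=\mathcal O(1/p)$.

For $e=(a,c)$ and $e'=(a',c')$, the trace in (3) is the expectation in $\rho_{AF}^{\otimes2}$ of the contraction
$$
\mathrm{SWAP}_{AA'}(\mathbb I\otimes O)\otimes|a\rangle\langle c|\otimes|c'\rangle\langle a'| .
$$
So $\mathcal O(D^4/m^2)$ two-copy measurements give an unbiased estimate of one $\Gamma$ with variance at most one. Using fresh copies for each entry costs $\mathcal O(p^4D^2)=\mathcal O(4^b)$ in total.

Expand the measurement noise as in Appendix B.1. Only terms with $e=e'$ on $\partial J$ survive, so (B6) bounds the additional mean-square error by $\mathcal O(1/p)$.

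Run the same protocol with all $O_j=\mathbb I$ to estimate $x^2$, where $x=\mathrm{Tr}(\rho^t)$. We may assume $\epsilon<1$. For large $f_0$, with probability at least $1-\delta$ both $z$ and $x^2$ are estimated to error $\epsilon^4/16$. This gives an estimate $\tilde x\ge0$ within $\epsilon^2/4$ of $x$.

If $\tilde x\le\epsilon/2$, output zero, which is accurate because $|w|\le x\le\epsilon$. Otherwise output $\tilde z/\tilde x$, where $\tilde z$ is the estimate of $z$. Its error is at most $(\epsilon^4/16+\epsilon^2/4)/(\epsilon/2)\le\epsilon$.

The last claim of the theorem follows from Lemma 3 as in Appendix B.2. ∎

## Appendix C: Proofs on the Hardness

### 1. The Hard Ensembles

Fix a template $K$. Put $d=2^n/q$, and consider a protocol that uses $N\le\sqrt d/10$ copies. Let $H=\mathbb C^q\otimes\mathbb C^{s+1}\otimes\mathbb C^R$. Let $\bar K=K+\theta\,\mathbb I$ on $\mathbb C^q\otimes\mathbb C^{s+1}$, where $\theta>0$ is small in terms of $\eta$, $q$ and $s$. We draw the state in three steps.

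1. Draw a complex Gaussian vector $|\Phi\rangle\in H\otimes\mathcal H_B$ with covariance $\bar K\otimes\mathbb I_R\otimes\mathbb I_B$. Normalize it to obtain $|\phi\rangle$.
2. Let $\mu_0$ be the law of $G=\bigoplus_{i}G_i$, where the $q$ blocks $G_i$ are independent $d\times(s+1)R$ complex Gaussian matrices with entries of variance $1/d$. Given $\phi$, draw $G$ with density $\|(G\otimes\mathbb I)\phi\|^{2N}/\zeta_N$ with respect to $\mu_0$. Here $\zeta_k=\mathbb E_{\mu_0}\|(G\otimes\mathbb I)\phi\|^{2k}$.
3. Normalize $(G\otimes\mathbb I)|\phi\rangle$ to obtain $|\Psi\rangle$, and let $\rho$ be its marginal on $A$.

The law of $\Psi$ is invariant under unitaries on $B$. So, given $\rho$, it is a random purification as in Definition 1.

Diagonalize the blocks $P_i\,\mathrm{Tr}_B(|\phi\rangle\langle\phi|)\,P_i$. This writes $\|(G\otimes\mathbb I)\phi\|^2$, under $\mu_0$, as a convex combination of $\mathrm{Gamma}(d)/d$ variables. Jensen's inequality gives
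$$
1\le\zeta_k\le\prod_{j<k}(1+j/d)\le e^{k^2/(2d)}.\tag{C1}
$$

**The promise holds with probability at least $0.98$.** We can write
$$
\mathrm{Tr}_B|\Phi\rangle\langle\Phi|=D\,(\bar K\otimes\mathbb I)^{1/2}\,\Sigma\,(\bar K\otimes\mathbb I)^{1/2},
$$
where $\Sigma$ is the empirical covariance of $D$ standard Gaussian vectors in $H$.

Suppose $\log R\le\min\{b,n\}-C$. By Lemma 2(b), the event $\|\Sigma-\mathbb I\|_\infty>\theta$ has probability at most $10^{-4}$. So does the event $\|G^\dagger G-\mathbb I\|_\infty>\theta$ under $\mu_0$. By Cauchy–Schwarz and (C1), the latter has probability at most $10^{-2}\sqrt{\zeta_{2N}}\le0.011$ under the actual law of $G$.

Suppose neither event occurs, and write $G=W|G|$, where $W$ is a block-diagonal isometry. Then $\rho=WYW^\dagger/\mathrm{Tr}\,Y$, where
$$
Y=|G|\,(\bar K\otimes\mathbb I)^{1/2}\,\Sigma\,(\bar K\otimes\mathbb I)^{1/2}\,|G| .
$$
We have $\|Y-K\otimes\mathbb I\|_\infty=\mathcal O(\theta)$ and $\mathrm{Tr}\,Y=R(1+\mathcal O(qs\theta))$. For small $\theta$, it follows that $\rho\in\mathcal S(K,R,\eta)$.

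### 2. Removing the Large System

Define the $p\times p$ matrices $X_i=\mathrm{Tr}_{HL}[(P_i\otimes\mathbb I)|\Phi\rangle\langle\Phi|]$. Averaging over $\mu_0$ gives a state on $AF$:
$$
\omega:=\mathbb E_{\mu_0}\mathrm{Tr}_L\big[(G\otimes\mathbb I)|\phi\rangle\langle\phi|(G\otimes\mathbb I)^\dagger\big]=\frac{\sum_i(P_i/d)\otimes X_i}{\sum_i\mathrm{Tr}X_i}.\tag{C2}
$$

Each transcript of an adaptive single-copy protocol corresponds to a product $\Lambda_1\otimes\cdots\otimes\Lambda_N$ of positive operators on $AF$. Condition on $\Phi$. The density in step 2 cancels the normalization in step 3, so the transcript has probability
$$
\frac1{\zeta_N}\,\mathbb E_{\mu_0}\prod_{k=1}^N\big\|(\Lambda_k^{1/2}\otimes\mathbb I_L)(G\otimes\mathbb I)\phi\big\|^2\ \ge\ \frac1{\zeta_N}\prod_{k=1}^N\mathrm{Tr}(\Lambda_k\,\omega).
$$
For the inequality, expand each squared norm as a sum of squared moduli of linear forms in $G$, and apply Lemma 2(a) to each term.

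The transcript is therefore within total variation distance
$$
1-1/\zeta_N\le N^2/(2d)\le0.005\tag{C3}
$$
of the transcript obtained from $N$ copies of $\omega$. By (C2), the law of the latter depends only on the tuple $X=(X_i)_i$.

### 3. Comparing Wishart Tuples

Let $\Delta\ge0$ act on $\mathbb C^q\otimes\mathbb C^s$. Let $Y(\Delta)=(g^\dagger P_ig)_i$, where $g$ has $p$ independent complex Gaussian columns with covariance $\mathbb I+\Delta$. Let $Y_0$ be an independent tuple of the same form, with identity covariance on $\mathbb C^q\otimes\mathbb C^\nu$.

**Lemma 5.** *Fix $\Delta,\Delta'\ge0$ whose words agree up to length $t-1$. There is a constant $C$ such that, for all $p,\nu\ge1$,*
$$
\mathrm{TV}\big(Y_0+Y(\Delta),\ Y_0+Y(\Delta')\big)\le C\,(p/\nu)^{t/2}.
$$

*Proof.* In this proof, $C$ denotes constants depending only on $q,s,t,\Delta,\Delta'$. We may assume that $p/\nu$ is below a small constant, since otherwise the claim is trivial.

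Stack the two Gaussian matrices, so that $Y_0+Y(\Delta)=(g^\dagger P_ig)_i$ for a matrix $g$ with row space $\mathbb C^q\otimes\mathbb C^{s+\nu}$. Let $Q$ project onto the rows $\mathbb C^q\otimes\mathbb C^s$. Let $h_\Delta$ be the density of $g$ with respect to the standard Gaussian measure. It depends only on $Qg$. All function norms below refer to the standard Gaussian measure.

The tuple is unchanged by $g\mapsto Ug$, where $U=\bigoplus_iU_i$ with $U_i\in\mathrm U(s+\nu)$. Let $\mathcal T$ average a function over Haar-random such $U$. By data processing, it suffices to bound $\|\mathcal Th_\Delta-\mathcal Th_{\Delta'}\|_1$.

Let $\Pi_k$ project onto Hermite degree $k$. The operator $\mathcal T$ commutes with each $\Pi_k$. It is an orthogonal projection on $L^2$ and a contraction on every $L^u$.

*Step 1: The Hermite components of $h_\Delta$.* In an eigenbasis of $\Delta$, the density is a product of $qsp$ factors
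$$
(1+\delta)^{-1}\exp\!\big(\delta|z|^2/(1+\delta)\big),
$$
where $\delta$ is an eigenvalue. Fix $u\in(1,2)$ such that $u\delta/(1+\delta)<1$ for all eigenvalues of $\Delta$ and $\Delta'$. Then $\|h_\Delta\|_u\le C^p$.

Each factor is radial. Its component of degree $2j$ is $(-\delta)^j\mathcal L_j(|z|^2)$, where $\mathcal L_j$ is the Laguerre polynomial, which has unit norm. Its odd components vanish. Hence the odd components of $h_\Delta$ vanish, and for $j\ge1$,
$$
\|\Pi_{2j}h_\Delta\|_2^2\le\|\Delta\|_\infty^{2j}\binom{qsp+j-1}{j}\le\Big(\frac{C(p+j)}j\Big)^j .\tag{C4}
$$

*Step 2: Averaging shrinks each component.* Let $h$ have Hermite degree $k$ and depend only on $Qg$. Identify Hermite degree $k$ with symmetric $k$-tensors [18]. Then $U$ acts by its $k$-th tensor power, and $h$ lies in the range of $Q^{\otimes k}$. Therefore
$$
\|\mathcal Th\|_2^2=\mathbb E_U\langle h,h\circ U\rangle\le\mathbb E\|QUQ\|_\infty^k\,\|h\|_2^2 .
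$$
The matrix $QUQ$ has at most $qs^2$ nonzero entries, each with $\mathbb E|U_{xy}|^{2j}\le j!/\nu^j$. Also $\|QUQ\|_\infty\le1$. Thus, whenever $k\ge2j$,
$$
\|\mathcal Th\|_2\le(Cj/\nu)^{j/2}\,\|h\|_2 .\tag{C5}
$$

*Step 3: Low degrees agree.* The function $\mathcal Th_\Delta$ is the density of a mixture of Gaussians with column covariance $\mathbb I+U\Delta U^\dagger$. By Wick's formula, its moments of degree below $2t$ are determined by the operators $\mathbb E(U\Delta U^\dagger)^{\otimes j}$ with $j\le t-1$.

Such an operator is the orthogonal projection of $\Delta^{\otimes j}$ onto the commutant of the $U^{\otimes j}$. By Schur–Weyl duality in each block, this commutant is spanned by the operators $\mathsf P_\sigma(P_{i_1}\otimes\cdots\otimes P_{i_j})$. Their inner products with $\Delta^{\otimes j}$ are products of words of length at most $j$. Hence
$$
\mathcal T\Pi_kh_\Delta=\mathcal T\Pi_kh_{\Delta'}\qquad\text{for }k<2t.\tag{C6}
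$$

*Step 4: High degrees are negligible.* The density need not lie in $L^2$, so we interpolate. Consider $\mathcal R=\mathcal T(\mathbb I-\Pi_{\le2J})$ acting on functions of $Qg$.

By (C5), its norm on $L^2$ is at most $(CJ/\nu)^{J/2}$. By Lemma 2(c), its norm on $L^{u_0}$, with $u_0=(1+u)/2$, is at most $1+(u_0-1)^{-J}\le C^J$.

Define $\vartheta\in(0,1)$ by $1/u=(1-\vartheta)/u_0+\vartheta/2$, and take $J=\lceil t/\vartheta\rceil\,p$. The Riesz–Thorin theorem gives
$$
\|\mathcal Rh_\Delta\|_1\le\|\mathcal Rh_\Delta\|_u\le C^J(CJ/\nu)^{\vartheta J/2}\,C^p\le(Cp/\nu)^{\vartheta J/2}\le(Cp/\nu)^{t/2}.\tag{C7}
$$

*Step 5: The remaining degrees.* By (C4) and (C5), and since $J=\mathcal O(p)$,
$$
\sum_{j=t}^J\|\mathcal T\Pi_{2j}h_\Delta\|_1\le\sum_{j=t}^J\Big(\frac{C(p+j)}\nu\Big)^{j/2}\le C\,(p/\nu)^{t/2}.
$$
The same bounds hold for $\Delta'$. Together with (C6) and (C7), this proves the lemma. ∎

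### 4. Proof of Theorem 6

*Part 1.* Every $\rho\in\mathcal S(K,R,\eta)$ satisfies
$$
\mathrm{Tr}(\rho P_{i_1}\cdots\rho P_{i_t})=R^{1-t}\big[\mathrm{Tr}(KP_{i_1}\cdots KP_{i_t})+\mathcal O(\eta)\big].\tag{C8}
$$
For $\eta\le1$ we also have $\|\rho\|_\infty\le2/R$, so $S_t(\rho)\ge\log R-1$. Apply Theorem 4 to a word on which the templates differ, with $S=\log R$ and a small constant $\epsilon$.

*Part 2.* Put $\nu=Rm$ and $\Delta=K/\theta$. Reshape $\Phi/\sqrt\theta$ into a matrix whose columns are indexed by $F$. The columns are independent. Their covariance is the direct sum of $\nu$ copies of $\mathbb I+\Delta$ and the identity on $\mathbb C^q\otimes\mathbb C^\nu$, which comes from the padding. Hence, up to transposing each matrix, $X/\theta$ has the law of
$$
Y_0+Y^{(1)}(\Delta)+\cdots+Y^{(\nu)}(\Delta),
$$
with independent summands.

Replace $\Delta$ by $\Delta'=K'/\theta$ in one summand at a time. Adding the other independent summands cannot increase total variation distance, so Lemma 5 bounds each step. Therefore the tuples $X,X'$ of the two ensembles satisfy
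$$
\mathrm{TV}(X,X')=\mathcal O\big(\nu\,(p/\nu)^{t/2}\big)=\mathcal O\big(2^{(t-1)(f-\alpha_t(b+\log R))}\big).
$$
This is at most $0.01$ when the constant in the theorem is large.

By (C3), the transcripts of the two ensembles are then within total variation distance $0.02$. But each ensemble satisfies its promise with probability at least $0.98$, so a correct protocol would separate them by at least $1/3-0.04$. Hence no protocol with $N\le\sqrt d/10$ is correct. ∎

### 5. The Individual Tasks

Take $x,x'$ from Lemma 4. In Theorems 7 and 8 we use $q=2$ and $s=t$. The template $K'$ is always obtained from $K$ by exchanging $x$ and $x'$.

**Proof of Theorem 7.** Let $K=|0\rangle\langle0|\otimes\mathrm{diag}(x)$. The words of $K$ and $K'$ first differ at length $t$. By (C8), both $\mathrm{Tr}(\rho^t)$ and $\mathrm{Tr}(Z_1\rho^t)$ equal $R^{1-t}\big(\sum_ix_i^t+\mathcal O(\eta)\big)$ on $\mathcal S(K,R,\eta)$.

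For small $\eta$, the two classes thus differ by a constant in both quantities when $R=1$. They differ by a constant in $S_t$ for every $R$. Apply Theorem 6 with $R=1$ for the first task and with $R=\lfloor r/(2t+2)\rfloor$ for the second. ∎

**Proof of Theorem 8.** Choose $t$ with $\alpha_t>\alpha$, and let $R=1$. For large $b$, the condition $f\le\alpha b$ implies the hypothesis of Theorem 6, part 2.

For principal component analysis, let
$$
K=\tfrac12|0\rangle\langle0|\otimes\mathrm{diag}(x)+\tfrac12|1\rangle\langle1|\otimes\mathrm{diag}(x').
$$
Words containing both projectors vanish, so the words of $K$ and $K'$ first differ at length $t$. Their largest eigenvalues are simple, and the corresponding eigenvectors have opposite values of $Z_1$. For small $\eta$, all states in both classes have a constant spectral gap. Their values of $\langle\psi^0|Z_1|\psi^0\rangle$ exceed $0.9$ on one class and lie below $-0.9$ on the other.

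For the Fisher information, let
$$
K=\sum_{i=1}^t|v_i\rangle\langle v_i|,\qquad|v_i\rangle=\Big(\sqrt{x_i/2}\,|0\rangle+\sqrt{1/(2t)}\,|1\rangle\Big)\otimes|i\rangle .
$$
A word of length $j$ containing $a$ copies of $P_0$ equals $\sum_i(x_i/2)^a(2t)^{a-j}$. So the words again first differ at length $t$. Equation (A1) gives
$$
F_{Z_1}(K)=8-\frac8{t^2}\sum_i\frac1{x_i+1/t},
$$
which differs from $F_{Z_1}(K')$ by Lemma 4. The embeddings $W$ preserve $F_{Z_1}$. By the continuity in Lemma 3(b), a constant gap persists between the two classes for small $\eta$.

In both cases an accurate estimator distinguishes the classes, and Theorem 6 applies. ∎

**Proof of Proposition 1.** We may assume that $b$ and $n$ exceed a large constant. Use the ensembles of Appendix C.1 with $q=R=1$, $K=\mathrm{diag}(1,0)$ and $K'=\mathrm{diag}(\frac12,\frac12)$. For small $\eta$, their purities differ by more than $0.4$.

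Now $\omega=(\mathbb I/d)\otimes\phi_F$, where $\phi_F$ is the marginal of $\phi$ on $F$. The marginal of $\phi$ on $B$ has a unitarily invariant law, so it is a mixture of Haar-random pure states. Such a pure state has expected purity $(p+m)/(pm+1)$ on $F$ [19]. By convexity, $\mathbb E\,\mathrm{Tr}(\phi_F^2)\le1/p+1/m$.

The relative entropy of $\phi_F$ to $\mathbb I/p$ is at most $\ln(p\,\mathrm{Tr}\phi_F^2)$, whose expectation is at most $p/m$. By Pinsker's inequality and (C3), for $N\le\sqrt d/10$ each ensemble's transcript is within $0.005+\sqrt{Np/(2m)}$ of the transcript for the maximally mixed state. Distinguishing the two therefore requires $N=\Omega(\min\{\sqrt d,m/p\})$. ∎
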